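# The Price of Exact Invariance: Deterministic Recurrent Graph Models versus Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent graph sequence models read a graph through node identifiers and a token order, but the tasks they solve depend on neither. Such models are known to count well and to fail at particular tasks, such as connectivity. We give a general explanation for deterministic models whose output is exactly invariant.

Consider any stack of forward and backward recurrent layers, with arbitrary updates and $c$ bits of state in total, that reads the edge list of a simple graph with $n$ nodes and $m$ edges. Suppose that its output depends on neither the edge order nor the node names. We prove that if it separates even one pair of graphs of maximum degree at most $\Delta$, then $c=\Omega(\min\{m/\Delta,\,n-\Delta\})$. The term $m/\Delta$ is optimal up to a logarithmic factor. We then show that, on graphs of maximum degree at most $n/2$, the model can be replaced by $O(c^6\log^2 n)$ adaptive color counts. Finally, we allow node tokens and $r$ interleaved message-passing layers with identifiers. An invariant model of this kind is constant on the $\Delta$-regular graphs of girth greater than $4r+1$, unless $c\ge n/\Delta^{O(r)}$.

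## 1 Introduction

Graph Sequence Models (GSMs) tokenize a graph, encode its neighborhoods, and pass the result to a sequence model (Behrouz et al., 2024). Recurrent layers are attractive for the last stage because their cost is linear in the sequence length. Their drawback is that they respect none of the symmetries of a graph. One may hope that suitable weights restore these symmetries, so that the final answer is invariant even though the hidden states are not.

Behrouz et al. (2024) prove three results that bear on this hope. Recurrent models can count colors. They need polynomial size for connectivity when the edges arrive in arbitrary order. They decide connectivity with a small state when the order has small node locality. These results concern two tasks, and they leave a broader question: *without help from the order, which graph tasks can a small recurrent model solve?*

We answer this question for deterministic models and exact computation, apart from graphs with a node adjacent to more than half of the graph. A small model can count edges, locate a few nodes that carry a large share of them, and inspect those nodes. It can use nothing else about the graph. No monotonicity or other structure is assumed of the task.

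**Contributions and Roadmap.** In §2 we define the models, which include deep bidirectional recurrences and deterministic multi-pass streaming algorithms. In §3.1 we prove one lower bound for every invariant task on edge tokens. For example, every task that separates two bounded-degree graphs with the same number $m=\Theta(n)$ of edges needs $\Omega(n)$ bits of state. In §3.2 we simulate every invariant edge model by color counting, with polynomial overhead, on graphs of maximum degree at most $n/2$. In §4 we extend the lower bound to models with local encoders, on regular graphs of large girth. Appendix B discusses earlier work, and Appendices A, C and D contain the proofs.

## 2 Recurrent Graph Sequence Models

All graphs are simple and undirected, have node set $[n]$, and carry no features. A model may depend on the input size, and every function in it is arbitrary and deterministic.

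### 2.1 Global Encoding

A *scan* with $b$ bits of state maps tokens $x_1,x_2,\dots$ to tokens $x'_1,x'_2,\dots$ by
$$h_t=\delta_t(h_{t-1},x_t),\qquad x'_t=g_t(h_t,x_t),\qquad h_t\in\{0,1\}^b,$$
with $h_0$ fixed. A scan may also run from right to left. Tokens have unrestricted width and precision. The *state size* $c\ge1$ of a model is the sum of $b$ over its scans. The output is a function of the last token of the last layer.

This covers RNNs and state space models with finite-precision states. Sum pooling and kernel attention, with finite-precision accumulators, each take one forward and one backward scan. A deterministic $p$-pass streaming algorithm with $s$ bits of memory has $c\le 2ps$.

### 2.2 Tokenization and Local Encoding

**Edge Models.** An *edge model* is a stack of scans applied to the list of the $m$ edges. Each edge appears exactly once, as a pair of identifiers. The model is *invariant* on a class of graphs if it gives the same output on any two listings of isomorphic members of the class.

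**Node Models.** A *node model* starts from the tokens $1,\dots,n$, in this order. It interleaves scans with $r\ge1$ message-passing layers. Such a layer replaces each token by a function of that token and of the identifiers and tokens of its neighbors. The model is *invariant* on a class if it gives the same output on isomorphic members.

In both cases only the final output is constrained. A model that solves a graph-level task correctly on every presentation of every graph in a class is invariant on that class.

### 2.3 Color Counting

A *color count* colors each pair of nodes red or blue and returns the number of red edges of the input. A *counting algorithm* makes a sequence of color counts, choosing each coloring from the previous answers.

One count takes a forward scan to accumulate the answer and a backward scan to broadcast it. Hence $q$ counts can be made by an edge model of state size $O(q\log n)$, or by $q$ sum-pooling layers.

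## 3 What Can an Invariant Recurrent Model Compute?

### 3.1 A Lower Bound for Every Graph Task

**Theorem 1.** *Let an edge model of state size $c$ be invariant on the graphs with $n$ nodes, $m$ edges and maximum degree at most $2\Delta+4$. If it gives different outputs on two such graphs of maximum degree at most $\Delta$, then*
$$c>\frac1{120}\min\Big\{\frac m\Delta,\ n-\Delta\Big\}.$$

**Corollary 1.** *Let $0<\eta<1$. Suppose that a deterministic $p$-pass, $s$-bit streaming algorithm decides an isomorphism-invariant property of $n$-node graphs in every edge order, with $ps\le\eta n/240$. Then, among graphs with at least $\eta n^2$ edges and maximum degree at most $(1-\eta)n$, the property depends only on the number of edges.*

The corollary follows by taking $\Delta=\lfloor(1-\eta)n\rfloor$. For comparison, Theorem 3 of Behrouz et al. (2024) shows that connectivity on graphs of size $N$ needs depth $\Omega(N^{1/8})$ or width $\tilde\Omega(N^{1/4})$. A linear bound for connectivity is classical (Hajnal et al., 1988). The content of Theorem 1 is that the choice of task does not matter.

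**Tightness.** Suppose that $2m/(n-1)+2\le\Delta\le\min\{m,n/2\}$. Some $m$-edge graphs then have maximum degree exactly $\Delta$, and others have less. The algorithm of Misra and Gries (1982), followed by an exact count of its candidates, tells them apart with state size $O((m/\Delta)\log n)$.

The term $n-\Delta$ cannot be dropped. If $m=\binom n2-2$, then $O(\log n)$ counts locate both missing edges, although $m/\Delta\approx n/2$.

Determinism is also necessary. With a constant number of random bits per node, a constant number of parities tests whether all degrees are even, with small error.

**Proof Idea.** We take mixed differences of the output along small edge moves. A nonzero difference of order $k$ forces $\Omega(k)$ bits across one cut of the sequence, because the two sides can disagree about node names. A nonzero difference of maximal order depends only on a small pattern in the graph. We place two disjoint copies of an extremal pattern in one graph. For an indicator $f$ of the output, the square $f^2$ then has a nonzero difference of twice the maximal order. This contradicts $f^2=f$.

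**Takeaway.** On bounded-degree graphs, a deterministic invariant edge model with state $o(m)$ cannot separate any two graphs with $m$ edges.

### 3.2 Counting Is Complete

Theorem 1 leaves room for graphs in which a few nodes carry many of the edges. Counting finds these nodes, and the rest of the graph is again invisible.

**Theorem 2.** *Let an edge model of state size $c$ be invariant on all graphs with $n$ nodes and $m$ edges. A counting algorithm with $O(c^6\log^2n)$ counts computes its output on every such graph of maximum degree at most $n/2$.*

*The algorithm finds a set $W$ of $O(c^3\log n)$ nodes. It then needs only the subgraph induced on $W$ and the degrees of the nodes of $W$.*

If $n\ge2m$, the degree condition always holds. In that regime, the optimal state size and the optimal number of color counts are polynomially related, up to logarithmic factors, for every invariant task.

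**Takeaway.** Under these hypotheses, nonlinear updates, depth and bidirectionality give at most a polynomial advantage over repeated sum pooling.

## 4 Does Local Encoding Help?

Message passing with identifiers detects short cycles, and a scan can count them. The purpose of a global encoder, however, is to find structure that no neighborhood reveals. Regular graphs of large girth isolate this ability, since all their neighborhoods are isomorphic.

**Theorem 3.** *Let $\Delta\ge2$. Let a node model with $r$ message-passing layers and state size $c$ be invariant on the $\Delta$-regular $n$-node graphs of girth greater than $4r+1$. If*
$$c\le \frac n{(3\Delta)^{4r+5}},$$
*then it gives the same output on all of them.*

Messages may be arbitrarily long, and the two kinds of layer may alternate in any way. For fixed $\Delta$ and $r$, the theorem gives a linear lower bound for every task that is nonconstant on this class. Full attention is not subject to it: Transformers of logarithmic depth and width $n^\epsilon$ decide connectivity on these graphs (Sanford et al., 2024).

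**Takeaway.** To decide any nontrivial property of these graphs exactly, a deterministic GSM with sublinear state and constantly many message-passing layers needs another ingredient. Examples are an informative token order, a global positional encoding, or attention.

## 5 Conclusion

For deterministic edge models, exact invariance reduces recurrence to counting on graphs of maximum degree at most $n/2$. Local encoders do not remove the obstruction on regular graphs of large girth. We have not treated featured graphs, randomized models, or local encoders on irregular graphs. We also do not know whether the degree condition in Theorem 2 can be removed.

## A Backgrounds

Throughout the proofs, $f$ is the indicator that the model returns one fixed output value. To show that the output is constant, it suffices to show that every such $f$ is constant.

For a function $g$ on the subsets of a finite set, its *mixed difference* along $S$ is
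$$\partial_Sg=\sum_{T\subseteq S}(-1)^{|S\setminus T|}g(T).$$
This is the coefficient of the monomial $S$ in the multilinear polynomial of $g$.

**Lemma 1.** *Suppose that Alice holds $x$, Bob holds $y$, and Bob learns $A(x,y)$ after a deterministic exchange of $c$ bits. Then $\operatorname{rank}A\le2^c$. This applies to $f$ when Alice holds a fixed-length prefix of the input of an edge model and Bob holds the rest.*

*Proof.* Each transcript defines a rectangle on which $A$ depends only on $y$. So $A$ is a sum of at most $2^c$ matrices of rank at most one. To evaluate an edge model, the parties pass the state of each scan across the cut. ∎

**Lemma 2.** *Let $F:\{1,2,3\}^t\to\mathbb R$ have a nonzero mixed difference of order $t$ on $\{1,2\}^t$. Consider the matrix with rows $x\in\{1,2,3\}^t$, columns $\pi\in S_3^t$, and entries $F(\pi_1(x_1),\dots,\pi_t(x_t))$. Its rank is at least $2^t$.*

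*Proof.* Let $V\subset\mathbb R^3$ be the plane of vectors with sum zero. The mixed difference is the inner product of $F$ with $(-1,1,0)^{\otimes t}\in V^{\otimes t}$. The column space is $S_3^t$-invariant and contains $F$. Its orthogonal projection to $V^{\otimes t}$ is therefore a nonzero invariant subspace.

The elements of $S_3$ span all linear maps of $V$, so those of $S_3^t$ span all linear maps of $V^{\otimes t}$. The projection is thus the whole of $V^{\otimes t}$, which has dimension $2^t$. ∎

**Lemma 3.** *Let $k\ge1$, and let $g$ be a $\{0,1\}$-valued function of $2k$ Boolean variables with degree at most $k$. Then $\sum_{|S|=k}\partial_Sg\cdot\partial_{\bar S}g=0$, where $\bar S$ is the complement of $S$.*

*Proof.* The sum is the coefficient of the full monomial in the multilinear form of $g^2$. Since $g^2=g$ and $2k>k$, this coefficient is zero. ∎

## B Related Work

**Recurrent and Hybrid Models.** Sanford et al. (2024) and Behrouz et al. (2024) prove lower bounds for recurrent models through pointer chasing. Later work treats multi-layer state space models (Zubić et al., 2026) and hybrids (Cooper et al., 2026; Merrill et al., 2026). The memory lower bounds in this literature concern chosen tasks or families of tasks. Ours use only the invariance of the output.

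**Graph Properties.** Hajnal et al. (1988) and Sun and Woodruff (2015) give sharp communication or streaming bounds for individual properties, which can exceed ours. Feigenbaum et al. (2008) prove a one-pass linear bound for their class of balanced properties. In query complexity, bounds are known for all nontrivial monotone properties (Rivest and Vuillemin, 1976) and for the sensitivity of all nontrivial properties (Turán, 1984). We are not aware of an earlier bound for all properties in multi-pass edge streams.

**Structure Theorems.** The closest in spirit is that of Feldman et al. (2006), who turn one-pass algorithms for total symmetric functions into mergeable summaries. Li et al. (2014) obtain linear sketches when deletions are allowed. Hatami et al. (2018) and Knop et al. (2021) turn protocols into decision trees when the inputs are combined by XOR and by AND, respectively. For graphs, these last three results need correctness on inputs in which edges cancel or repeat. Theorem 2 allows many passes, needs each edge only once, and uses isomorphism invariance instead.

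**Techniques.** Passing from polynomials to rank follows Buhrman and de Wolf (2001). Raz and Spieker (1995) compute communication ranks using the symmetric group. Our doubling argument is a truncated form of the algebraic independence of connected subgraph counts, which goes back to Whitney (1932). The moving cut in Lemma 6 is the method of Das Sarma et al. (2012), and Loukas (2020) applied distributed lower bounds to message-passing networks. Lemma 7 is a switching argument in the style of Erdős and Sachs (1963).

## C Proofs for Edge Models

Both theorems of §3 follow from one statement, in which a set $W$ of nodes is held fixed.

Put $L=24c$, $X=[n]\setminus W$ and $n'=|X|>L$. An edge inside $X$ is *inner*, and an edge between $W$ and $X$ is a *spoke*. The *inner degree* of a node of $X$ counts its inner edges.

Fix a graph on $W$, a number $s_w$ of spokes at each $w\in W$, and a number $m'$ of inner edges. Let $\mathcal G_D$ be the class of graphs with these data and with inner degrees at most the integer $D$.

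**Proposition 1.** *Assume that*

- *(a) for each $w\in W$, either $s_w=0$ or $L\le s_w\le n'-L$;*
- *(b) either $m'=0$ or $m'\ge LD$;*
- *(c) $2m'/(n'-L)+3\le D\le n'-L$.*

*Then an edge model of state size $c$ that is invariant on $\mathcal G_{D+1}$ is constant on $\mathcal G_D$.*

We assume these hypotheses in C.1–C.3.

### C.1 Differences Have Small Order

A *move* is an ordered pair $(e,e')$ of distinct node pairs with $e\triangle e'\subseteq X$. It replaces the *old* pair $e$ by the *new* pair $e'$. The nodes of $e\triangle e'$ are *active*. If $e$ and $e'$ share a node, that node is the *pivot*. Moves preserve the graph on $W$, each $s_w$, and $m'$.

A *cube* $(G,\mathcal M)$ consists of a graph and a set of moves such that:

- the active sets are pairwise disjoint, and the $2|\mathcal M|$ pairs are distinct;
- $G$ contains every old pair and no new pair;
- applying any subset of $\mathcal M$ to $G$ gives a graph in $\mathcal G_D$.

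Write $\partial_{\mathcal M}f(G)$ for the mixed difference of $f$ over the cube.

**Lemma 4.** *If $\partial_{\mathcal M}f(G)\ne0$, then $|\mathcal M|\le3c$.*

*Proof.* Suppose that $|\mathcal M|>3c$. Draw an arc from one move to another when the pivot of the first is active in the second. Out-degrees are at most one, so the underlying graph is 3-colorable. Choose $t=c+1$ moves with no arc among them.

The difference $\partial_{\mathcal M}f(G)$ is a signed sum of differences along these $t$ moves. One of these is nonzero, say the one based at $G^\circ\in\mathcal G_D$.

Write the chosen moves as $(e_i^1,e_i^2)$. We give each a third pair $e_i^3$ that is not an edge of $G^\circ$. If the move has a pivot, $e_i^3$ joins the pivot to an unused node of $X$. Otherwise $e_i^3$ consists of two unused nodes of $X$. At most $6t\le12c$ nodes are ever used. By (a) and (c), every node has at least $L-1$ non-neighbors in $X$, so these choices exist.

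Let $B=G^\circ\setminus\{e_1^1,\dots,e_t^1\}$, and put $G_x=B\cup\{e_1^{x_1},\dots,e_t^{x_t}\}$ for $x\in\{1,2,3\}^t$. Every non-pivot node of these $3t$ pairs belongs to just one chosen move. Hence the pairs are distinct and $G_x\in\mathcal G_{D+1}$. For the same reason, each $\pi\in S_3^t$ is induced by a permutation $\sigma_\pi$ of $X$ that fixes the pivots and sends $e_i^j$ to $e_i^{\pi_i(j)}$.

Let Alice list $e_1^{x_1},\dots,e_t^{x_t}$, and let Bob list $\sigma_\pi^{-1}(B)$. Together they list $\sigma_\pi^{-1}(G_{\pi(x)})$, with no repeated edge. By invariance, the value of $f$ is $f(G_{\pi(x)})$. Lemmas 1 and 2 give $2^{c+1}\le2^c$, a contradiction. ∎

### C.2 Graphs with a Given View

For $U\subseteq X$, the *view* of $G$ from $U$ is the pair $(I,d)$. Here $I$ is the set of edges that lie inside $U\cup W$ and meet $U$, and $d$ lists the inner degrees of the nodes of $U$. A move is *outside* $U$ if none of its active nodes is in $U$. Such a move preserves the view.

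**Lemma 5.** *Let $|U|\le L$.*

1. *Any two graphs in $\mathcal G_D$ with the same view from $U$ are joined, within $\mathcal G_D$, by a sequence of moves outside $U$.*
2. *Let $I$ be a set of pairs inside $U\cup W$ that meet $U$ and avoid every $w$ with $s_w=0$. For $u\in U$, let $d_u$ be an integer between the inner degree of $u$ in $I$ and $D$, with $d_u=0$ if $m'=0$. Then some graph in $\mathcal G_D$ has view $(I,d)$.*

*Proof.* Put $O=X\setminus U$. In this proof, degree means inner degree.

*Balancing.* If $x,x'\in O$ and $\deg x>\deg x'$, then $x$ has an inner neighbor $u\ne x'$ that is not adjacent to $x'$. The move $(ux,ux')$ is outside $U$ and does not increase the maximum degree. Such moves first make the degrees in $O$ differ by at most one. They can then arrange the two degree values on $O$ in any prescribed way. Afterwards, by (c), each degree in $O$ is at most $\lceil2m'/|O|\rceil\le D-3$.

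*Part 2.* Start from $I$, and send the missing spokes to $O$, as (a) allows. Give each $u\in U$ its missing inner edges, with other ends in $O$; this is possible since $D\le|O|$. By (b), at most $m'$ inner edges have been used. The remaining ones fit inside $O$, because $m'\le(D-3)|O|/2\le\binom{|O|}2$. Now balance.

*Part 1.* The spokes from $W$ to $O$ can be redirected one at a time. By balancing, we may then assume that the two graphs have the same spokes and the same degrees, with degrees at most $D-3$ on $O$.

Call an edge old if it lies only in the first graph, and new if it lies only in the second. Each node meets equally many old and new edges. These edges therefore decompose into closed trails that alternate between old and new. No such edge lies inside $U$.

Traverse one trail from a node of $O$, beginning with an old edge. The trail splits into single edges inside $O$ and two-edge passages through a node of $U$. Each passage is a move outside $U$. When the passages are deleted, the remaining edges still alternate old, new, old, new.

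Process the pieces in order. Execute each passage at once. Postpone each old edge inside $O$ until the next new edge inside $O$, and execute the two as one move. At every moment, a prefix of the trail has been flipped, except for at most one postponed edge. So no degree in $O$ rises by more than two, and the graph stays in $\mathcal G_D$. Repeat this for each trail. ∎

### C.3 Proof of Proposition 1

Suppose that $f$ is not constant on $\mathcal G_D$. Let $k$ be the largest number of moves in a cube with nonzero difference. Lemma 5(1), with $U=\emptyset$, gives $k\ge1$. Lemma 4 gives $k\le3c$.

For a set $\mathcal M$ of $k$ moves, let $U(\mathcal M)$ be the set of nodes of $X$ that occur in its pairs. Then $|U(\mathcal M)|\le4k\le L/2$. Given $G\in\mathcal G_D$, whether $(G,\mathcal M)$ is a cube depends only on $\mathcal M$ and the view from $U(\mathcal M)$.

**Step 1: Differences of Order $k$ Depend Only on the View.** Let $(G,\mathcal M)$ be a cube with $k$ moves, and let $G'\in\mathcal G_D$ arise from $G$ by a move outside $U(\mathcal M)$. Both pairs of this move contain a node of $X\setminus U(\mathcal M)$. Adding it to $\mathcal M$ therefore gives a cube with $k+1$ moves, whose difference is zero. Hence $\partial_{\mathcal M}f(G)=\partial_{\mathcal M}f(G')$. Lemma 5(1) now proves the claim.

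**Step 2: Patterns.** A *pattern* is a triple $P=(\mathcal M,d,J)$ that arises from a cube with $k$ moves. Here $d$ is the degree list of the view from $U(\mathcal M)$, and $J$ is the edge set of that view with the old pairs of $\mathcal M$ removed. By Step 1, the difference of the cube is a function $v(\mathcal M,d,J)$ of the pattern.

By Lemma 5(2), replacing $J$ by a subset gives another pattern. Möbius inversion thus defines coefficients $\alpha$ with
$$v(\mathcal M,d,J)=\sum_{K\subseteq J}\alpha(\mathcal M,d,K).\tag{1}$$
Both $v$ and $\alpha$ are invariant under permutations of $X$, and some coefficient is nonzero.

Link two nodes of $U(\mathcal M)$ if they occur in a common move or form a pair in $J$. This splits a pattern into connected *components*, each with its own moves, degrees and pairs. Two components have the same *type* if a permutation of $X$ carries one to the other. Order the finitely many types, and let $\tau(P)$ be the vector that counts the components of each type. Patterns with the same vector differ by a permutation of $X$.

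Among the patterns with $\alpha\ne0$, choose $P=(\mathcal M,d,J)$ to maximize
$$\big(|J|,\ |U(\mathcal M)|,\ \tau(P)\big)$$
in lexicographic order.

**Step 3: Doubling.** Let $P'=(\mathcal M',d',J')$ be a copy of $P$ on disjoint nodes of $X$. Put $\mathcal M^*=\mathcal M\cup\mathcal M'$, $J^*=J\cup J'$ and $U^*=U(\mathcal M)\cup U(\mathcal M')$. Then $|U^*|\le L$.

For each $I\subseteq J^*$, Lemma 5(2) gives a graph $G_I\in\mathcal G_D$ with the following view from $U^*$. Its edges are $I$ and the old pairs of $\mathcal M^*$, and its degree list is $d^*=d\cup d'$. Then $(G_I,\mathcal M^*)$ is a cube, on which $f$ has degree at most $k$. By Lemma 3,
$$\sum_{\mathcal S\subseteq\mathcal M^*,\ |\mathcal S|=k}\partial_{\mathcal S}f(G_I)\;\partial_{\mathcal M^*\setminus\mathcal S}f(G_I)=0\qquad\text{for every }I\subseteq J^*.\tag{2}$$

By (1), $\partial_{\mathcal S}f(G_I)=\sum_K\alpha(\mathcal S,d^*,K)$, with $d^*$ restricted to $U(\mathcal S)$. Here $K$ ranges over the sets of pairs inside $U(\mathcal S)\cup W$ taken from $I$ and from the old pairs of $\mathcal M^*\setminus\mathcal S$.

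Regard this sum as a multilinear polynomial in the indicator vector of $I$. By the choice of $P$, its degree is at most $|J|$. Its terms of degree $|J|$ come only from sets $K\subseteq J^*$ with $|K|=|J|$. Since $|J^*|=2|J|$, the coefficient of the full monomial in (2) gives
$$\sum\alpha(P_1)\,\alpha(P_2)=0.\tag{3}$$
The sum is over ordered pairs of patterns $P_i=(\mathcal S_i,d^*,K_i)$ such that $\mathcal S_1,\mathcal S_2$ partition $\mathcal M^*$ and $K_1,K_2$ partition $J^*$, each into equal halves.

Consider a nonzero term. Maximality gives $|U(\mathcal S_i)|\le|U^*|/2$. The two sets cover $U^*$, so they are disjoint and equality holds. Each $P_i$ is therefore a union of components of $P$ and $P'$, and
$$\tau(P_1)+\tau(P_2)=2\tau(P).$$
Both summands are lexicographically at most $\tau(P)$, so both equal it. The term is thus $\alpha(P)^2>0$.

The pair $(P,P')$ contributes one such term. This contradicts (3). ∎

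### C.4 Proof of Theorem 1

Suppose that $c\le\frac1{120}\min\{m/\Delta,n-\Delta\}$. Take $W=\emptyset$ and
$$D=\Big\lceil\frac{\Delta n}{n-L}\Big\rceil+3.$$
Since $n-L\ge\max\{L,\Delta\}$, we have $D\le\min\{2\Delta,\Delta+L\}+3$.

Condition (b) holds because $LD\le24c\cdot5\Delta\le m$. Condition (c) holds because $2m\le\Delta n$ and $D+L\le\Delta+51c\le n$. Finally, $\Delta\le D$ and $D+1\le2\Delta+4$. By Proposition 1 the two outputs are equal, a contradiction. ∎

### C.5 Proof of Theorem 2

Assume that $m\ge1$. Put
$$\kappa=120c,\qquad H=\lceil\kappa\ln m\rceil+1,\qquad T=\kappa(L+H).$$
Then $TL=O(c^3\log n)$. If $n\le5TL$, take $W=[n]$ and query every pair. Otherwise start from $W=\emptyset$. One count gives the current value of $m'$.

**Peeling.** While $m'\ge T$ and some node has inner degree above $m'/\kappa$, add that node to $W$. Each step multiplies $m'$ by less than $1-1/\kappa$, so there are at most $H$ steps. An added node has more than $T/\kappa=L+H$ spokes, and it loses at most $H$ of them during peeling.

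To find such a node, or to learn that there is none, descend a binary tree of intervals of identifiers. Two counts give the sum of the inner degrees in an interval. On each level, at most $2\kappa$ intervals have sum above $m'/\kappa$, and only these are expanded. Each search thus costs $O(c\log n)$ counts.

**Cleaning Up.** If peeling ends with $m'<T$, find the remaining inner edges by binary search and add one end of each to $W$. Now $m'=0$ and $|W|\le2T$.

Then, while some $w$ has $0<s_w<L$, find its neighbors in $X$ and add them to $W$. These new members have no spokes, since $m'=0$. Each earlier member triggers this step at most once. So $|W|\le2TL$ at the end, and this phase costs $O(TL\log n)$ counts.

**Answering.** Query every pair inside $W$ and every $s_w$. The total number of counts is $O(c^6\log^2n)$.

We have $n'\ge0.6n$ and $0.1n\ge120c$. Since $s_w\le n/2\le n'-L$, condition (a) holds.

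If $m'=0$, conditions (b) and (c) hold with $D=3$. Otherwise, all inner degrees are at most $\Delta=\min\{\lfloor m'/\kappa\rfloor,\lfloor n/2\rfloor\}$, and $c\le\frac1{120}\min\{m'/\Delta,n'-\Delta\}$. The calculation in C.4, with $n'$ and $m'$ in place of $n$ and $m$, gives a $D\ge\Delta$ that satisfies (b) and (c).

In either case, the graph on $W$ and the degrees of its nodes specify a class $\mathcal G_D$ that contains the input. By Proposition 1 the model is constant on this class. The algorithm returns that constant. ∎

## D Proofs for Local Encoding

We follow the same plan, with moves that preserve degrees and girth. Put $R=4r$ and $\beta=2(3\Delta)^{R+2}$. The hypothesis of Theorem 3 gives $n\ge32\beta c$.

We use hypergraphs with ordinary edges and with edges of size four, called *blocks*. Two nodes are adjacent if they share an edge, and *far* if their distance exceeds $R$. A cycle alternates between distinct nodes and distinct edges. Loops count as cycles of length one, and two edges that share two nodes form a cycle of length two.

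In every hypergraph below, a node has at most $3\Delta$ neighbors and lies in at most $3\Delta$ edges. Hence at most $\beta$ edges meet any ball of radius $R+1$.

A *frame* is such a hypergraph on $[n]$ in which every node lies in exactly $\Delta$ edges and no cycle has length at most $R+1$. Each block carries an ordered pair of distinct perfect matchings of its four nodes.

An edge that is not a loop lies on no cycle of length at most $R+1$ exactly when its nodes are pairwise far after its deletion. This has two consequences:

- Replacing a block of a frame by any perfect matching of its nodes gives a frame.
- Suppose that the four ends of two ordinary edges of a frame are pairwise far once both edges are deleted. Then merging the two edges into a block gives a frame. We call rematching these four ends a *far switch*.

A frame with $k$ blocks thus defines $2^k$ graphs in the class of Theorem 3, by choosing the first or second matching in each block. The *difference* of the frame is the mixed difference of $f$ over these graphs.

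### D.1 Differences Have Small Order

**Lemma 6.** *A frame with nonzero difference has at most $4\beta c$ blocks.*

*Proof.* Otherwise, greedily choose $t=c+1$ blocks that are pairwise far. Replace the other blocks by matchings so that the difference stays nonzero. Delete the $t$ chosen blocks, call the resulting graph $B$, and call their $4t$ nodes *roots*.

The roots are pairwise far in $B$, and $B$ has girth greater than $4r+1$. So the breadth-first trees of depth $2r$ at the roots are disjoint complete $(\Delta-1)$-ary trees. Every edge of $B$ at a node of depth below $2r$ is a tree edge. Assign depth $2r+1$ to the nodes outside the trees. By invariance, we may rename the nodes so that identifiers increase with depth.

For $x\in\{1,2,3\}^t$, let $M_x$ consist of the $x_i$-th perfect matching of block $i$, for each $i$. Number the two given matchings first. Each graph $B\cup M_x$ is in the class of Theorem 3.

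Permutations of four points induce every permutation of their three matchings. So each $\pi\in S_3^t$ is induced by a node permutation $\sigma_\pi$ that permutes the four trees of each block by isomorphisms and fixes all other nodes.

Give Alice $x$ and Bob $\pi$, and run the model on $\sigma_\pi^{-1}(B)\cup M_x$. This graph is isomorphic to $B\cup M_{\pi(x)}$. Its tree edges do not depend on $\pi$. Alice therefore knows all edges at nodes of depth below $2r$, and Bob knows all edges at nodes of positive depth.

We maintain the following invariant. After $j$ message-passing layers, Alice knows the tokens of depth at most $2r-j$, and Bob knows those of depth at least $j$. A message-passing layer preserves this without communication.

Since $j\le r$, Alice's prefix and Bob's suffix cover the sequence. For a forward scan, Alice sends the state that enters Bob's suffix. For a backward scan, Bob sends the state that enters Alice's prefix. Bob thus learns the output after $c$ bits. Lemmas 1 and 2 give $2^{c+1}\le2^c$, a contradiction. ∎

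### D.2 Frames with Given Blocks

Let $F$ be a family of at most $8\beta c$ blocks, with all degrees at most $\Delta$ and no cycle of length at most $R+1$. Give each node $v$ a set of $\Delta-\deg_F(v)$ *stubs*. We may assume that $\Delta n$ is even, since otherwise Theorem 3 is vacuous.

A *pairing* is a perfect matching of the stubs, viewed as a multigraph on $[n]$. It has at least $n-16\beta c\ge16\beta$ edges. Unions below keep parallel edges.

**Lemma 7.** *Let $A_0$ be the union of $F$ and at most two pairings. There is a pairing $Z$ such that no cycle of $A_0\cup Z$ of length at most $R+2$ uses an edge of $Z$.*

*Proof.* List the numbers of cycles through $Z$ of lengths $1,\dots,R+2$, and choose $Z$ to minimize this list lexicographically. Suppose that the list is nonzero. Let $ab\in Z$ lie on a shortest such cycle, of length $g$. Take $pq\in Z$ that misses the balls of radius $R+1$ around $a$ and $b$. Replace $ab,pq$ by $ap,bq$.

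A new cycle of length at most $R+2$ must use both new edges, together with an $a$–$b$ path and a $p$–$q$ path. These paths formed cycles with $ab$ and with $pq$, so the new cycle has length at least $2g$. We have destroyed a cycle of length $g$ and created none of length at most $g$. This contradicts minimality. ∎

In particular, taking $A_0=F$ shows that $F$ is the block family of some frame.

**Lemma 8.** *Any two frames with block family $F$ are joined by a sequence of far switches.*

*Proof.* Let their pairings be $Q$ and $Q'$. Take $Z$ from Lemma 7, with $A_0=F\cup Q\cup Q'$. Far switches are reversible, so by symmetry it suffices to join $Q$ to $Z$. The hypergraph $A=F\cup Q\cup Z$ has no cycle of length at most $R+1$.

On the stubs, $Q\cup Z$ splits into alternating cycles, which we flip one at a time. Delete one $Q$-edge of the cycle. Then repeatedly add the next $Z$-edge and delete the next $Q$-edge. Finally, add the last $Z$-edge. Each intermediate stage is a partial pairing $P\subseteq Q\cup Z$ with two open stubs, at nodes $a$ and $b$.

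A *helper* for $P$ is an oriented edge $h=h_1h_2$ of $P$ whose ends are far in $A$ from $a$ and $b$. It defines the pairing
$$P[h]=P-h+ah_1+bh_2.$$
Since $P$ has more than $6\beta$ edges, a helper can be chosen far from any four further nodes. We use three kinds of step.

1. *Opening or closing a cycle.* Here $ab$ is an edge of $A$. The pairings $P+ab$ and $P[h]$ differ by a switch on $a,b,h_1,h_2$.
2. *Advancing.* Let the next stage be $P'=P+bp-pq$, where $bp\in Z$ and $pq\in Q$. Choose $h$ far from $p$ and $q$ as well. Then $P[h]$ and $P'[h]$ differ by a switch on $b,p,q,h_2$.
3. *Changing the helper.* Let $h$ and $h'$ be helpers that are far from each other. Switch $ah_1,h_1'h_2'$ to $ah_1',h_1h_2'$. Then switch $h_1h_2',bh_2$ to $h_1h_2,bh_2'$. This turns $P[h]$ into $P[h']$. Two arbitrary helpers are joined through a third that is far from both.

We check that each switch is far. Remove from $A$ the helpers in use. Also remove $ab$ in step 1, and $bp$ and $pq$ in step 2. In the remaining hypergraph $A^-$, the four switched nodes are pairwise far, by the choice of helpers and the absence of short cycles. For the pair $b,q$, we use the fact that $bp$ lies on no cycle of length at most $R+2$.

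After the two switched edges are deleted, the current hypergraph lies within $A^-$, except for at most one extra edge. One end of that edge is an end of a helper and is not among the four switched nodes. This end is far from all four in $A^-$, so the extra edge creates no short path between them. ∎

### D.3 Proof of Theorem 3

Suppose that $f$ is not constant. Let $k$ be the largest number of blocks in a frame with nonzero difference. Lemma 8, with $F=\emptyset$, gives $k\ge1$. Lemma 6 gives $k\le4\beta c$.

Consider two frames with $k$ blocks that differ by a far switch. They arise from one frame with $k+1$ blocks by choosing the two matchings of its extra block. That frame has difference zero, so the two differences agree. By Lemma 8, the difference of a frame with $k$ blocks is therefore a function $\alpha(F)$ of its blocks and their ordered matchings. This function is invariant under renaming nodes.

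Let $U(F)$ be the set of nodes covered by $F$. Let $\tau(F)$ count the connected components of $F$ by isomorphism type, including the ordered matchings. Among the families with $\alpha\neq0$, choose $F$ to maximize $(|U(F)|,\tau(F))$ lexicographically.

Since $2|U(F)|\le32\beta c\le n$, there is a node-disjoint copy $F'$ of $F$. By Lemma 7, $F^*=F\cup F'$ is the block family of a frame. On the $2^{2k}$ graphs of this frame, $f$ has degree at most $k$. Lemma 3 gives
$$\sum_{S\subseteq F^*,\ |S|=k}\alpha(S)\,\alpha(F^*\setminus S)=0.$$

In a nonzero term, each of the two families covers at most $|U(F)|$ nodes, and together they cover $2|U(F)|$. So they are node-disjoint unions of components, and each covers exactly $|U(F)|$ nodes. Their vectors $\tau$ sum to $2\tau(F)$ and are each at most $\tau(F)$. Both families are thus isomorphic to $F$, and the term equals $\alpha(F)^2>0$.

The choice $S=F$ gives one such term, so the sum is positive. This contradiction completes the proof. ∎
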